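\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}

\title{Support matrix machine and multiparametric conic programs: polynomial smoothed complexity for any fixed number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support matrix machine (SMM) has two regularization parameters, which govern its support matrices and its rank. We show that after a Gaussian perturbation of arbitrary bounded feature matrices, with high probability only polynomially many support sets and ranks occur among the nonzero solutions over a whole parameter rectangle. A hold-out hinge loss can be globally minimized over these solutions, to accuracy $\varepsilon$, in time polynomial in $\log(1/\varepsilon)$. Both bounds are polynomial in the problem size, the parameter range and the inverse noise level. They follow from a theorem on monotone affine inclusions, which include linear, convex quadratic and semidefinite programs. The data may depend affinely on $k$ parameters, the matrices are arbitrary, and only the linear terms and right-hand sides are perturbed. With high probability, all primal-dual solutions of norm at most $R$ are described by $L^{O(k)}$ analytic complementarity problems with $O(k)$ unknowns each. Here $L$ is polynomial in $k$, the dimension, the norms of the data, $R$, and the inverses of the noise level and the failure probability. Uniqueness, nondegeneracy and strict complementarity are not assumed. The order $O(k)$ of the exponent is optimal, but its constant is large.
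\end{abstract}

\section{Introduction}

The support matrix machine of Luo, Xie, Zhang and Li \cite{Luo} classifies matrices without flattening them. For samples $X_i\in\R^{p\times q}$ with labels $y_i\in\{-1,+1\}$, both of which occur, it solves
\begin{equation}\label{smm}
\min_{W,b}\ \frac12\|W\|^2+\tau\|W\|_*+C\sum_{i=1}^n\max\{1-y_i(\langle X_i,W\rangle+b),0\}.
\end{equation}
Wu, Li and Sun \cite{WLS} exploit two features of its solution: few samples lie on the margin, and $W$ has low rank. They give an augmented Lagrangian method that is superlinear under strict complementarity, and they sieve the samples along a grid of values of $C$ with $\tau$ fixed. They leave open how to reduce the samples and the matrix dimensions together.

The purpose of such a grid is model selection, which involves both $C$ and $\tau$. We therefore study the entire solution map. In the worst case it is intractably large. G\"artner, Jaggi and Maria \cite{GJM} showed that already the path of a support vector machine can pass through exponentially many support sets, contrary to the behavior observed in \cite{Hastie}.

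Smoothed analysis \cite{ST} removes such examples by perturbing the input. For polyhedral problems with one parameter, it gives polynomial bounds on shadow paths \cite{ST,KS,BBHK} and on the Lasso path \cite{LS}. Kelner and Nikolova \cite{KN} bound low-dimensional shadows of randomly rotated integral polytopes. For semidefinite programs, strict complementarity is generic at a fixed parameter \cite{AHO}, and a path has finitely many transition points \cite{HMTT}. General methods for approximating solution maps use a number of cells that grows as a power of $1/\varepsilon$ \cite{BF,Giesen,Ndiaye}. Dong, Grigas and Gupta \cite{DGG} obtain a polylogarithmic dependence when a one-parameter path is analytic.

The solution map of \eqref{smm} is neither piecewise linear nor analytic, and a second parameter changes the nature of the difficulty. On a path, the singularities are points, which bisection isolates in logarithmically many steps. With $k\ge2$ parameters they are curved hypersurfaces, which meet about $h^{1-k}$ boxes of side $h$. Several samples and singular values can also reach their thresholds together. We do not try to isolate these singularities. We prove that only $O(k)$ quantities are nearly degenerate at any parameter, keep those as unknowns, and eliminate everything else analytically.

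The results are as follows.
\begin{itemize}
\item[1)] For a monotone inclusion with $k$ affine parameters and a Gaussian right-hand side, the solutions in a ball are covered, with high probability, by $L^{O(k)}$ reduced problems with $O(k)$ unknowns (Theorem~\ref{thm:cover}). The size $L$ is defined in \eqref{size}. The same bound holds for the number of active sets and ranks.
\item[2)] These solutions can be described to accuracy $\varepsilon$ in $(L\log(1/\varepsilon))^{O(k)}$ arithmetic operations. At the same cost one can globally minimize a piecewise quadratic function over them, with $\varepsilon$-approximate lower-level optimality (Theorem~\ref{thm:compute} and Corollary~\ref{cor:bilevel}).
\item[3)] For the unmodified model \eqref{smm}, a perturbation of the features alone suffices, on the set where $W\ne0$ (Theorem~\ref{thm:smm}). The proof turns this noise into right-hand side noise by adding parameters. Each reduced problem then involves a bounded number of samples and one matrix of bounded order.
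\end{itemize}
We know of no published polynomial bound of this kind for semidefinite or nuclear norm problems with several parameters. Our exponents are large, and we make no claim of practical speed.

Section~\ref{sec:structure} introduces the general model. Section~\ref{sec:degeneracy} bounds its degeneracy at one parameter, and Section~\ref{sec:sieve} constructs the reduced problems. Sections~\ref{sec:compute} and \ref{sec:smm} treat computation and the SMM. The longer proofs are in the appendices.

\medskip
\noindent{\bf Notation.} The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm of a variable and the operator norm of a linear map. A linear map $M$ is \emph{monotone} if $\langle x,Mx\rangle\ge0$ for all $x$. The positive semidefinite part of a symmetric matrix $H$ is $H_+$. In fixed orthonormal coordinates, $x_I$ is the subvector indexed by $I$ and $\Pi_I$ is the corresponding projection. The all-ones vector is $e_n$, and $N_{\mathcal C}$ is the normal cone of a convex set $\mathcal C$. Constants in $O(\cdot)$ are absolute. Running time counts arithmetic operations and comparisons on real numbers.

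\section{The structural properties of the parametric model}\label{sec:structure}

\subsection{A monotone inclusion with $k$ parameters}

Let $\R^N$ be a product of blocks. Let $f$ be a sum of one function for each block, of the following types:
\begin{itemize}
\item[(a)] the zero function on $\R$;
\item[(b)] the indicator of the positive semidefinite cone, on symmetric matrices;
\item[(c)] the nuclear norm, on rectangular matrices;
\item[(d)] the indicator of the unit spectral norm ball, on rectangular matrices.
\end{itemize}
Blocks of order one give the half-line, the absolute value and the interval $[-1,1]$. For $k\ge1$ we consider
\begin{equation}\label{incl}
u(\theta)\in M(\theta)x+\partial f(x),\qquad u(\theta)=\bar u(\theta)+B(\theta)g,\qquad \theta\in[0,1]^k,
\end{equation}
where $g$ is a standard Gaussian vector in $\R^N$. Throughout, $M,\bar u,B$ are deterministic affine functions of $\theta$. We assume that, for all $\theta\in[0,1]^k$,
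\[
M(\theta)\text{ is monotone},\qquad \|M(\theta)\|,\ \|\bar u(\theta)\|,\ \|B(\theta)\|\le R,\qquad \|B(\theta)^{-1}\|\le 1/\sigma,
\]
where $R\ge1\ge\sigma>0$. The basic case is $B=\sigma\Id$. Algorithms are given $M(\cdot)$ and $u(\cdot)$, but not $g$.

For example, consider $\min\{\frac12\langle X,\mathcal QX\rangle+\langle C_0,X\rangle:\A X=b_0,\ X\succeq0\}$ with $\mathcal Q\succeq0$. Its Karush--Kuhn--Tucker (KKT) system has the form \eqref{incl}, with
\[
M=\begin{pmatrix}\mathcal Q&-\A^*\\ \A&0\end{pmatrix},\qquad u=(-C_0,b_0).
\]
All four items of data may depend on $\theta$, and only $C_0$ and $b_0$ are perturbed.

Let $P=\mathrm{Prox}_f$. Following Robinson \cite{Robinson}, define the normal map
\[
F_M(z)=MP(z)+z-P(z).
\]
The relations $x=P(z)$ and $z=x+u-Mx$ match the solutions of $u\in Mx+\partial f(x)$ with those of $F_M(z)=u$. The set to be described is
\[
\G=\{(\theta,z):\ \theta\in[0,1]^k,\ F_{M(\theta)}(z)=u(\theta),\ \|z\|\le R\}.
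\]
In the example, $z$ consists of the primal matrix minus the dual slack, together with the multipliers.

For a failure probability $\delta\in(0,1)$, put
\begin{equation}\label{size}
L=\frac{2kNR}{\sigma\delta},\qquad \eta=L^{-c_0}.
\end{equation}
We write $a\lesssim b$ if $a\le L^cb$ for an absolute constant $c$ independent of $c_0$. The absolute constant $c_0$ is chosen last. It is so large that each factor $L^c$ occurring below is at most $\eta^{-1/2}$.

\subsection{Characterizing active sets and ranks}

The \emph{spectral values} of a block of $z$ are its eigenvalues in type (b) and its singular values in types (c) and (d). Its \emph{threshold} is $0$ in the first case and $1$ in the second. The \emph{pattern} of $z$ records how many spectral values of each block lie below, at and above the threshold. For a scalar block of type (c) or (d), it also records the position of the entry relative to $-1$ and $1$. The pattern determines all active sets and ranks.

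Let $\D(z)$ be the block diagonal symmetric matrix with the block $z_j$ in type (b), and the block
\[
\begin{pmatrix}-I&z_j\\ z_j^\top&-I\end{pmatrix}
\]
in types (c) and (d). Its order is at most $2N$. Singular value soft thresholding of $z_j$ is twice the upper right corner of the positive part of this block. Hence
\begin{equation}\label{repr}
P(z)=\mathcal L_0z+\mathcal L_1\big(\D(z)_+\big)
\end{equation}
for fixed linear maps $\mathcal L_0,\mathcal L_1$ of norm at most $2$.

If block $j$ has $m_j$ spectral values within $\eta$ of its threshold, set
\[
m(z)=\sum_j m_j(m_j+1)/2 .
\]
Equivalently, $m_j$ counts the eigenvalues of the $j$th block of $\D(z)$ in $[-\eta,\eta]$. These values account for all the nonsmoothness of $P$ near $z$. This suggests the question: {\bf can the whole solution map be reduced to problems that contain only these values?}

\subsection{The Jacobian of the normal map}

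Call $z$ \emph{regular} if the spectral values in each block are distinct, nonzero and different from the threshold. Almost every $z$ is regular.

We use the standard formula for differentiating a spectral operator \cite{DSST}. Let a Lipschitz scalar function $\chi$ act on the spectral values $a_i$ of a block, with $\chi$ odd in the rectangular case. Let $\chi[\cdot,\cdot]$ denote its divided difference. Suppose that $z$ is regular and $\chi$ is smooth near each $a_i$. Then the derivative is diagonal in an orthonormal basis that depends on $z$ but not on $\chi$. Its entries are
\begin{equation}\label{dd}
\chi[a_i,a_l]\ \ (i\le l),
\end{equation}
together, for a $p\times q$ block with $p\le q$, with $\chi[a_i,-a_l]$ for $i<l$ and $q-p$ copies of each $\chi[a_i,0]$.

The map $P$ arises in this way from a function $\varphi$ with slopes $0$ and $1$. Therefore $D=P'(z)$ satisfies $0\preceq D\preceq\Id$, and $F_M'(z)=MD+\Id-D$. In any orthonormal basis,
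\begin{equation}\label{det}
\det\big(M\,\mathrm{Diag}(a)+\mathrm{Diag}(a')\big)=\sum_{I}\det(M_{II})\prod_{i\in I}a_i\prod_{i\notin I}a'_i .
\end{equation}
If $M$ is monotone, every $\det(M_{II})$ is nonnegative, since the eigenvalues of $M_{II}$ have nonnegative real parts.

\begin{lemma}\label{lem:area}
Let $M$ be monotone and let $u$ have a density $\varrho$. Almost surely $F_M(z)=u$ has at most one solution, and such a solution is regular with $\det F_M'(z)>0$. For every measurable $\psi\ge0$,
\[
\mathbb E\big[\psi(z);\ \text{a solution exists}\big]=\int\psi(z)\,\varrho(F_M(z))\det F_M'(z)\,dz .
\]
\end{lemma}

\begin{proof}
The area formula \cite{EG} for a Lipschitz map $F:\R^N\to\R^N$ states that
\[
\int\psi\,|\det F'|\,dz=\int\sum_{z\in F^{-1}(u)}\psi(z)\,du .
\]
It shows that almost every fiber of $F_M$ is countable and avoids both the irregular points and the critical points. Each fiber is an affine image of a level set of the maximal monotone operator $M+\partial f$, so it is convex. A countable convex set has at most one point. The identity is the area formula applied to $\psi\cdot(\varrho\circ F_M)$.
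\end{proof}

\section{Degeneracy under a Gaussian perturbation}\label{sec:degeneracy}

In this section $M$ is a fixed monotone map with $\|M\|\le R+2$. The right-hand side is $u=\bar u+Bg$, with $\bar u$ arbitrary and $\|B^{-1}\|\le1/\sigma$. Both estimates below have an exponent that grows with the multiplicity of the degeneracy. This is what permits a union bound over several parameters.

\begin{proposition}\label{prop:mult}
Let $\mathcal E$ be the event that $\|g\|\le L$ and that $F_M(z)=u$ has a solution with $\|P(z)\|\le4R$. For every integer $j\ge1$,
\[
\mathbb P\Big(\mathcal E,\ \text{and either } m(z)\ge j \text{ or } F_M'(z)\text{ has at least $j$ singular values}\le\eta\Big)\le(L^{11}\eta)^j .
\]
\end{proposition}

The proof is in Appendix~\ref{app:mult}. It compares $F_M$ with nearby maps that are still almost everywhere injective but have much larger Jacobians. The estimate plays the role of the Wegner and Minami estimates for random operators.

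Solutions of \eqref{incl} can jump, so an estimate at grid points says nothing by itself about the parameters between them. We must also control the approximate solutions
\[
\mathcal X_h(u)=\{x:\ \|x\|\le4R,\ \mathrm{dist}(u,Mx+\partial f(x))\le h\}.
\]

\begin{proposition}\label{prop:flat}
Let $h,r\in(0,1]$ and let $K\ge1$ be an integer. With probability at least $1-(L^{10}h/r^2)^K$, there is a coordinate set $I$ with $|I|<K$ such that
\[
\|x-x'\|\le N\|x_I-x'_I\|+4N^3r\qquad\text{for all }x,x'\in\mathcal X_h(u).
\]
\end{proposition}

The proof is in Appendix~\ref{app:flat}. This is a quantitative form of the classical fact that a monotone operator has $K$-dimensional values only on a set of codimension $K$; see \cite{AA}.

\section{A simultaneous sieving strategy}\label{sec:sieve}

We first specify what a reduced problem is.

\begin{definition}[Chart]
A chart has variables $w=(\theta,Y,\xi)\in\R^k\times\mathbb Y\times\R^j$, where $\mathbb Y$ is a space of block diagonal symmetric matrices. Its \emph{order} is $\dim\mathbb Y+j$. It consists of a center $\tilde w$ and four maps
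\[
z(w)\in\R^N,\qquad x(w)\in\R^N,\qquad H(w)\in\mathbb Y,\qquad \psi(w)\in\R^j .
\]
They extend holomorphically, with norms $\lesssim1$, to the polydisc of radius $\eta^{10}$ about $\tilde w$. At its real points they satisfy
\begin{equation}\label{resid}
\|F_{M(\theta)}(z(w))-u(\theta)\|+\|x(w)-P(z(w))\|\lesssim\|Y-H(w)_+\|+\|\psi(w)\| .
\end{equation}
The chart \emph{covers} $(\theta,z)$ if $z=z(w)$ for a real $w=(\theta,Y,\xi)$ with $\|w-\tilde w\|_\infty\le\eta^{11}$ that solves the reduced problem
\begin{equation}\label{reduced}
Y\succeq0,\qquad Y-H(w)\succeq0,\qquad\langle Y,Y-H(w)\rangle=0,\qquad\psi(w)=0 .
\end{equation}
\end{definition}

The first three conditions in \eqref{reduced} say that $Y=H(w)_+$. By \eqref{resid}, every solution of a reduced problem gives an exact solution of \eqref{incl}.

The charts are centered at solutions of auxiliary problems. These have a proximal term on a few coordinates, which lets them reach the interior of a jump. Set
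\[
K=134k,\qquad K'=18000k,\qquad\mu=\eta^{64}.
\]

\begin{algo}[Simultaneous sieving]\label{alg}
An \emph{anchor} is a triple $(\tilde\theta,I,\pi)$ with $\tilde\theta\in\eta^{65}\mathbb Z^k\cap[0,1]^k$, $|I|<K$, and $\pi\in\eta^{65}\mathbb Z^N$ supported on $I$ with $\|\pi\|_\infty\le2R$. Do the following for each anchor.

\smallskip
\noindent{\bf Step 1.} Put $M^a=M(\tilde\theta)+\Pi_I+\mu\Id$. Compute $\tilde z$ within $\eta^{15}$ of the unique solution $z^a$ of
\[
F_{M^a}(z)=u(\tilde\theta)+\pi .
\]
\noindent{\bf Step 2.} Discard the anchor unless $\|P(\tilde z)\|\le3R+\frac12$ and $\|F_{M(\tilde\theta)}(\tilde z)-u(\tilde\theta)\|\le\eta^{14}$.

\smallskip
\noindent{\bf Step 3.} Construct a chart at $(\tilde\theta,\tilde z)$ as in Appendix~\ref{app:chart}. Return it if its order is at most $4K'$.
\end{algo}

Step 3 combines the Lyapunov--Schmidt method with the usual local reduction of the semidefinite cone \cite{BS}. We need both with explicit radii.

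\begin{proposition}\label{prop:chart}
Let $\|g\|\le L$, and consider an anchor that passes Step 2. Suppose that $z^a$ is regular, $m(z^a)<K'$, and $F'_{M^a}(z^a)$ has fewer than $K'$ singular values at most $\eta$. Then Step 3 returns a chart. It covers every $(\theta,z)\in\G$ with $\|\theta-\tilde\theta\|+\|z-\tilde z\|\le\eta^{14}$.
\end{proposition}

The proof is in Appendix~\ref{app:chart}. We can now prove the main theorem.

\begin{theorem}\label{thm:cover}
Under the assumptions of Section~\ref{sec:structure}, the following holds with probability at least $1-\delta$. Algorithm~\ref{alg} returns at most $L^{O(k)}$ charts, each of order $O(k)$, which together cover $\G$. The points of $\G$ have at most $L^{O(k)}$ different patterns.
\end{theorem}

\begin{proof}
There are at most $\eta^{-66k}$ grid points $\tilde\theta$, and at most $\eta^{-66(k+K)}=\eta^{-8910k}$ anchors. None of them depends on $g$. We impose three events.
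\begin{itemize}
\item[(i)] $\|g\|\le L$. This fails with probability at most $N/L^2\le\delta/4$.
\item[(ii)] The conclusion of Proposition~\ref{prop:flat} holds at every $\tilde\theta$, with $h=\eta^{31}$ and $r=\eta^{15}$. This fails with probability at most $\eta^{K/2-66k}\le\eta$.
\item[(iii)] Every anchor with $\|P(z^a)\|\le4R$ satisfies the three conditions on $z^a$ in Proposition~\ref{prop:chart}. By Lemma~\ref{lem:area} and Proposition~\ref{prop:mult}, the probability that (i) holds and (iii) fails is at most $\eta^{K'/2-8910k}\le\eta$.
\end{itemize}
All three hold with probability at least $1-\delta$, and we assume that they do.

Take $(\theta,z)\in\G$, and put $x=P(z)$ and $s=z-x\in\partial f(x)$. Let $\tilde\theta$ be a grid point nearest to $\theta$. Let $I$ be the set given by (ii) at $\tilde\theta$, and let $\pi$ be $\Pi_Ix$ rounded to the grid. Write $x^a=P(z^a)$ for this anchor. The rounding errors are $\lesssim\eta^{65}$, so
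\[
\|u(\tilde\theta)+\pi-M^ax-s\|\le2\mu R .
\]
Monotonicity of $M(\tilde\theta)+\partial f$ gives
\[
\|x^a_I-x_I\|^2+\mu\|x^a-x\|^2\le2\mu R\,\|x^a-x\| .
\]
Consequently $\|x^a\|\le3R$ and $\|x^a_I-x_I\|\le2R\eta^{32}$.

The residual of $x^a$ in the original inclusion at $\tilde\theta$ is at most $\|\pi-\Pi_Ix^a\|+\mu\|x^a\|\lesssim\eta^{32}$. That of $x$ is $\lesssim\eta^{65}$. Both points therefore belong to $\mathcal X_h(u(\tilde\theta))$, and (ii) gives $\|x^a-x\|\lesssim\eta^{15}$. Since
\[
z^a=x^a+u(\tilde\theta)+\pi-M^ax^a,\qquad z=x+u(\theta)-M(\theta)x,
\]
we also have $\|z^a-z\|\lesssim\eta^{15}$. The anchor thus passes Step 2. By (iii) and Proposition~\ref{prop:chart}, its chart covers $(\theta,z)$.

Finally, a spectral value of $z^a$ farther than $\eta$ from its threshold lies on the same side of it at $z$. Fewer than $K'$ values remain. Each anchor therefore accounts for at most $3^{K'}$ patterns.
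\end{proof}

\begin{remark}
The exponent must grow linearly with $k$. Take $M=\Id$ and $N\ge\max\{8,k^2\}$ half-line blocks, divided into $k$ equal groups. In group $j$ let $u_i=\theta_j-\frac12+g_i/N$, and take $R=N$. With probability at least $\frac12$, all the thresholds $\frac12-g_i/N$ lie in $(0,1)$. There are then at least $(N/k)^k$ patterns, which is $L^{\Omega(k)}$ for fixed $\delta$.
\end{remark}

\section{Computing and optimizing over the solution map}\label{sec:compute}

The charts do not depend on the target accuracy. Only the degree of their polynomial approximations does.

\begin{theorem}\label{thm:compute}
Let $0<\varepsilon<1/3$. On the event of Theorem~\ref{thm:cover}, one can compute the following in $(L\log(1/\varepsilon))^{O(k)}$ operations. For each chart there are polynomial maps $\hat z,\hat x$ and a compact set $\Omega$ of points $w=(\theta,Y,\xi)$. The set is defined by $O(k)$ polynomial inequalities, and all degrees are $O(k\log(1/\varepsilon))$. Moreover:
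\begin{itemize}
\item[(i)] for each $(\theta,z)\in\G$, some chart has a point $w=(\theta,Y,\xi)\in\Omega$ with $\|\hat z(w)-z\|\le\varepsilon$;
\item[(ii)] every $w\in\Omega$ satisfies $\|F_{M(\theta)}(\hat z(w))-u(\theta)\|\le\varepsilon$ and $\|\hat x(w)-P(\hat z(w))\|\le\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\varepsilon_1=\eta^2\varepsilon^2$. On the cube $\|w-\tilde w\|_\infty\le\eta^{11}$, Cauchy's estimate bounds the degree $i$ part of each chart map by $L^c\eta^i$. Hence there are polynomials $\hat z,\hat x,\hat H,\hat\psi$ of degree $O(\log(1/\varepsilon))$ with error at most $\eta\varepsilon_1$ on this cube. Let $\Omega$ consist of the points of the cube with $\theta\in[0,1]^k$ and
\[
Y\succeq0,\quad Y-\hat H(w)\succeq-\varepsilon_1I,\quad\langle Y,Y-\hat H(w)\rangle\le\varepsilon_1,\quad\|\hat\psi(w)\|^2\le\varepsilon_1^2 .
\]
The matrix inequalities are sign conditions on coefficients of characteristic polynomials. Every solution of \eqref{reduced} in the cube with $\theta\in[0,1]^k$ lies in $\Omega$, which proves (i).

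For $w\in\Omega$, write $\hat H=\hat H_+-\hat H_-$. Then
\[
\|Y-\hat H_+\|^2=\langle Y,Y-\hat H\rangle-\langle Y,\hat H_-\rangle-\langle\hat H_+,Y-\hat H\rangle\le\varepsilon_1(1+\operatorname{tr}\hat H_+)\lesssim\varepsilon_1 .
\]
The map $H\mapsto H_+$ is nonexpansive, so \eqref{resid} gives (ii).

It remains to count operations. Each anchor problem is strongly monotone with modulus $\mu=L^{-O(1)}$. The forward--backward iteration solves it to the required accuracy in $L^{O(1)}$ steps.

The chart maps are evaluated by the contraction in Appendix~\ref{app:chart}. This uses spectral projections across gaps of size $L^{-O(1)}$, and inverse square roots of matrices near the identity. An evaluation to $t$ bits therefore costs $(Lt)^{O(1)}$. The tests and auxiliary bases in the construction tolerate errors $L^{-O(1)}$, so approximate eigenvectors suffice.

To obtain the Taylor coefficients, apply the discrete Fourier transform on the torus of radius $\eta^{10}/2$. The aliasing error decreases geometrically, so $O(k+\log(L/\varepsilon))$ nodes in each of the $O(k)$ variables suffice.
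\end{proof}

We use the following result of real algebraic geometry \cite{BPR,Renegar}. Given $s\ge2$ polynomials of degree at most $D\ge2$ in $m$ variables, one can list all sign conditions that they realize in a box. One can also approximate a realizing point of each to accuracy $\varepsilon$. The cost is $(sD)^{O(m)}\log(2+\Delta/\varepsilon)$, where $\Delta$ is the diameter of the box.

\begin{corollary}\label{cor:bilevel}
Let $\ell=\ell_0+\sum_{i\le L}\max\{\ell_i,0\}$, where the $\ell_i(\theta,x)$ are polynomials of degree at most two with coefficients bounded by $L$. On the event of Theorem~\ref{thm:cover}, if $\G\ne\emptyset$, one can find in $(L\log(1/\varepsilon))^{O(k)}$ operations a pair $(\theta,z)$ with $\theta\in[0,1]^k$ and
\[
\|F_{M(\theta)}(z)-u(\theta)\|\le\varepsilon,\qquad \ell(\theta,P(z))\le\min_{(\theta',z')\in\G}\ell(\theta',P(z'))+\varepsilon .
\]
\end{corollary}

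\begin{proof}
Apply Theorem~\ref{thm:compute} with accuracy $\eta\varepsilon$. On each $\Omega$, list the sign conditions of the polynomials $\ell_i(\theta,\hat x(w))$. Under each sign condition the objective is a polynomial in $O(k)$ variables. Minimize it by bisection on its value, and return the best point over all charts. The function $\ell$ has Lipschitz constant $\lesssim1$ on the relevant bounded set, so (i) and (ii) give the claim.
\end{proof}

\section{The solution map of the SMM model}\label{sec:smm}

Put $A_i=y_iX_i$, $\A W=(\langle A_i,W\rangle)_i$ and $v=e_n-\A W-by$. The KKT conditions of \eqref{smm} are
\begin{equation}\label{kkt}
\A^*\alpha\in W+\tau\,\partial\|W\|_*,\qquad v\in N_{[0,C]^n}(\alpha),\qquad y^\top\alpha=0 .
\end{equation}
In the terminology of \cite{WLS}, the support matrices are the samples with $\alpha_i>0$. The active ones are those with $0<\alpha_i<C$.

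\begin{theorem}\label{thm:smm}
Let $X_i=\overline X_i+\sigma G_i$, where $0<\sigma\le1$ and the $G_i$ have independent standard Gaussian entries. The matrices $\overline X_i$, with $\|\overline X_i\|\le1$, and the labels are fixed arbitrarily, with both labels present. Let $\Gamma\ge2$ and $Q=npq\Gamma/(\sigma\delta)$. Let $\mathcal S$ be the set of all solutions $(C,\tau,W,b,\alpha)$ of \eqref{kkt} with $(C,\tau)\in[1/\Gamma,\Gamma]^2$ and $W\ne0$. With probability at least $1-\delta$, the following statements hold.
\begin{itemize}
\item[(i)] At most $Q^{O(1)}$ triples (support set, active support set, rank of $W$) occur on $\mathcal S$.
\item[(ii)] There are $Q^{O(1)}$ charts of order $O(1)$ with the following property. For each point of $\mathcal S$, the pair $(W/\max_{j,l}|W_{jl}|,\ 2\alpha/C-e_n)$ equals $x(w)$ at a solution $w$ of one of their reduced problems.
\item[(iii)] Let $\ell(W,b)$ be the total hinge loss on $n'$ hold-out samples of norm at most $\Gamma$, and suppose that $\mathcal S\ne\emptyset$. A randomized algorithm with running time $(Qn'\log(1/\varepsilon))^{O(1)}$ returns $(C,\tau)\in[1/\Gamma,\Gamma]^2$ and a point within $\varepsilon$ of a minimizer $(W,b)$ of \eqref{smm} at these parameters, such that
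\[
\ell(W,b)\le\inf_{\mathcal S}\ell+\varepsilon .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:smm}. Noise in the features enters the matrix of the KKT system, so Theorem~\ref{thm:cover} does not apply directly. However, noise in one entry of each sample acts on the margins, and noise in the sample mean acts as a linear term in $W$. Both effects depend on the solution only through a few scalars. We make those scalars additional parameters.

In (ii), the matrix $Y$ has one scalar block for each retained sample and one block for the retained singular values. Thus the number of samples and the matrix dimension are reduced together, to sizes independent of $n$, $p$ and $q$. The remaining data enter through the precomputed functions $H$ and $\psi$.

\section{Conclusion}

After a Gaussian perturbation, the bounded part of a $k$-parameter solution map is described by polynomially many reduced problems of size $O(k)$, for each fixed $k$. For the SMM this covers all nonzero solutions over a rectangle of values of $(C,\tau)$, including those at which strict complementarity fails. It also gives global parameter selection in time polynomial in $\log(1/\varepsilon)$. Algorithm~\ref{alg} enumerates a very fine grid of anchors. A method that creates only the charts it needs, with a small exponent, remains to be found.

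\appendix

\section{Proof of Proposition~\ref{prop:mult}}\label{app:mult}

Put $\lambda=L^{-4}$, and let $\varrho$ be the density of $u$. If $\|g\|\le L$ and $\|u'-u\|\le\sigma/L$, then the corresponding Gaussian vectors differ by at most $1/L$. Hence
\begin{equation}\label{ratio}
\varrho(u)\le4\varrho(u').
\end{equation}
We also regard $\mathcal E$ as a set of points $z$, using $g=B^{-1}(F_M(z)-\bar u)$.

\emph{Spectral values near a threshold.} Define an odd increasing function $t$ for each block. In type (a) it is the identity. In type (b), for $a\ge0$,
\[
t(a)=\begin{cases}(\lambda/\eta)a,&a\le\eta,\\ a+\lambda-\eta,&a\ge\eta .\end{cases}
\]
In types (c) and (d), for $a\ge0$,
\[
t(a)=\begin{cases}\frac{1-\lambda}{1-\eta}\,a,&a\le1-\eta,\\ 1+(\lambda/\eta)(a-1),&|a-1|\le\eta,\\ a+\lambda-\eta,&a\ge1+\eta .\end{cases}
\]
Let $T$ be the spectral operator defined by these functions. It is a Lipschitz bijection with $\|T(z)-z\|\le\lambda\sqrt N$. Consequently
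\[
\|F_M(T(z))-F_M(z)\|\le(R+3)\lambda\sqrt N\le\sigma/L .
\]

The function $t$ preserves each interval on which $\varphi$ is affine, and its slope is at least $1-\lambda$. Let $\chi$ be either $\varphi$ or $\mathrm{id}-\varphi$. Then $(\chi\circ t)'=t'\chi'$ almost everywhere, so
\[
(\chi\circ t)[a,a']\ge(1-\lambda)\chi[a,a']\ge0 .
\]
If $a$ and $a'$ are both within $\eta$ of the threshold, then $(\chi\circ t)[a,a']=(\lambda/\eta)\chi[a,a']$. There are $m(z)$ such entries in \eqref{dd}.

Now $F_M\circ T=M(P\circ T)+(\Id-P)\circ T$. Every term of \eqref{det} is nonnegative and contains exactly one factor for each basis direction. Comparing the terms one by one gives, for almost every $z$,
\[
\det(F_M\circ T)'(z)\ge(1-\lambda)^N(\lambda/\eta)^{m(z)}\det F_M'(z)\ge\tfrac12(\lambda/\eta)^{m(z)}\det F_M'(z).
\]
Almost every fiber of $F_M\circ T$ has at most one point. Lemma~\ref{lem:area}, \eqref{ratio} and the area formula therefore yield
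\[
\mathbb E\big[(\lambda/\eta)^{m(z)};\mathcal E\big]\le8\int\varrho(F_M(T(z)))\det(F_M\circ T)'(z)\,dz\le8 .
\]
Thus $\mathbb P(\mathcal E,\ m(z)\ge j)\le8(L^4\eta)^j$.

\emph{Small singular values.} Put $J=F_M'(z)$, $D=P'(z)$ and $S=DJ^{-1}$. The map $S$ is monotone, because
\[
\langle J\zeta,SJ\zeta\rangle=\langle MD\zeta,D\zeta\rangle+\langle(\Id-D)\zeta,D\zeta\rangle\ge0 .
\]
Hence $(\Id+\lambda S)^\top(\Id+\lambda S)\succeq\Id+\lambda^2S^\top S$. If $s_i$ are the singular values of $S$, it follows that
\[
\det(\Id+\lambda S)\ge\prod_i\max\{1,\lambda s_i\}.
\]

The map $F_{M+\lambda\Id}=F_M+\lambda P$ has derivative $(\Id+\lambda S)J$. On $\mathcal E$ it differs from $F_M$ by at most $4R\lambda\le\sigma/L$. Applying \eqref{ratio}, and Lemma~\ref{lem:area} to both maps, gives
\[
\mathbb E\big[\det(\Id+\lambda S);\mathcal E\big]\le4 .
\]
Finally, $J^{-1}=\Id+(\Id-M)S$. If $J$ has $j$ singular values at most $\eta$, then $S$ has $j$ singular values at least $(\eta^{-1}-1)/(R+3)\ge1/(4L\eta)$. Together with $\mathcal E$, this has probability at most $4(4L^5\eta)^j$. The sum of the two probabilities is at most $(L^{11}\eta)^j$. \qed

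\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

Fix a coordinate set $I$ with $|I|=K$, and fix the coordinates of $u$ outside $I$. Call $u$ \emph{wide} if the projection of $\operatorname{conv}\mathcal X_h(u)$ to $\R^I$ contains a ball of radius $r$. For each wide $u$, choose a center $o(u)$ of such a ball.

For any $u,u'$, monotonicity gives
\begin{equation}\label{mono}
\langle x-x',u-u'\rangle\ge-16Rh\qquad(x\in\mathcal X_h(u),\ x'\in\mathcal X_h(u')).
\end{equation}
The left side is affine in $x$ and in $x'$, so \eqref{mono} extends to the convex hulls.

Suppose that $u\ne u'$ are wide and $\|o(u)-o(u')\|\le r$. Let $e$ be the unit vector in the direction of $u_I-u'_I$. Choose points of the two hulls with $x_I=o(u)-re$ and $x'_I=o(u')+re$. The left side of \eqref{mono} is then at most $-r\|u-u'\|$. Hence $\|u-u'\|\le16Rh/r$.

The possible centers can be divided into at most $(17R/r)^K$ sets of diameter at most $r$. The wide vectors $u_I$ therefore have measure at most $(272R^2h/r^2)^K$. Given the other coordinates, $u_I$ is Gaussian with covariance at least $\sigma^2\Id$, so its density is at most $\sigma^{-K}$. Take a union bound over the at most $N^K$ sets $I$. Outside an event of probability $(L^{10}h/r^2)^K$, no projection of $\operatorname{conv}\mathcal X_h(u)$ to $K$ coordinates contains a ball of radius $r$. Assume this from now on, and assume that $\mathcal X_h(u)$ is nonempty.

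Every $N\times j$ matrix $O$ with orthonormal columns has a $j\times j$ row submatrix $O_I$ with
\begin{equation}\label{maxvol}
\|O_I^{-1}\|\le N .
\end{equation}
Indeed, choose $I$ to maximize $|\det O_I|$. By Cramer's rule, all entries of $OO_I^{-1}$ are at most $1$ in absolute value.

John's theorem, applied in the affine hull, gives a centered ellipsoid $\mathcal J$ and a point $o$ with
\[
o+\mathcal J\subseteq\operatorname{conv}\mathcal X_h(u)\subseteq o+N\mathcal J .
\]
Let $j$ be the number of semiaxes of $\mathcal J$ of length at least $Nr$. If $j\ge K$, apply \eqref{maxvol} to $K$ of their directions. This produces a coordinate projection containing a ball of radius $r$, a contradiction. Hence $j<K$.

Let $O$ contain these $j$ directions, and choose $I$ by \eqref{maxvol}. A difference of two points of $\mathcal X_h(u)$ has the form $x-x'=O\zeta+e$ with $\|e\|\le2N^2r$. Then $\|\zeta\|\le N(\|x_I-x'_I\|+\|e\|)$, which gives the required bound. \qed

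\section{Proof of Proposition~\ref{prop:chart}}\label{app:chart}

The tests in Step 2 imply $\|\tilde z\|\lesssim1$.

\emph{Separating the values near a threshold.} The matrix $\D(\tilde z)$ has at most $2N$ eigenvalues. Hence there is $a\in[\eta/4,\eta/2]$ such that both $a$ and $-a$ are at distance at least $\gamma=\eta/(24N)$ from its spectrum.

Let $Q_0(z)$ and $Q_+(z)$ be the Riesz projections of $\D(z)$ that continue the eigenvalue groups in $(-a,a)$ and in $(a,\infty)$. For each group, take as contour the boundary of the union of the discs of radius $\gamma/2$ about its eigenvalues. This contour has length $\lesssim\gamma$, and the resolvent of $\D(\tilde z)$ has norm at most $2/\gamma$ on it. By the Neumann series, both projections are holomorphic for complex $\|z-\tilde z\|\le\eta^2$. There they differ from their values at $\tilde z$ by $\lesssim\eta$.

Let $\tilde U$ be a block diagonal matrix whose columns form an orthonormal basis of the range of $Q_0(\tilde z)$. Define
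\[
U(z)=Q_0(z)\tilde U\big(\tilde U^\top Q_0(z)\tilde U\big)^{-1/2},\qquad H_0(z)=U(z)^\top\D(z)U(z).
\]
These maps are holomorphic and $\lesssim1$ on the same ball. Let $\mathbb Y$ be the space of symmetric matrices with the block structure of $H_0$. By Weyl's inequality, $\dim\mathbb Y\le m(z^a)<K'$.

For real $z$, the columns of $U(z)$ form an orthonormal basis of the range of $Q_0(z)$. Therefore
\[
\D(z)_+=\D(z)Q_+(z)+U(z)H_0(z)_+U(z)^\top .
\]
Replace the nonsmooth factor by a variable $Y\in\mathbb Y$, and set
\begin{align*}
\hat P(z,Y)&=\mathcal L_0z+\mathcal L_1\big(\D(z)Q_+(z)+U(z)YU(z)^\top\big),\\
\Phi(\theta,z,Y)&=(M(\theta)-\Id)\hat P(z,Y)+z-u(\theta).
\end{align*}
By \eqref{repr}, for real arguments,
\begin{equation}\label{agree}
\Phi(\theta,z,H_0(z)_+)=F_{M(\theta)}(z)-u(\theta),\qquad\|\hat P(z,Y)-P(z)\|\le2\|Y-H_0(z)_+\| .
\end{equation}

Put $\tilde Y=H_0(\tilde z)_+$. The map $\Phi$ is holomorphic and $\lesssim1$ within distance $\eta^2$ of $(\tilde\theta,\tilde z,\tilde Y)$. Within half that distance, Cauchy's estimates bound the first derivatives of $\Phi$ and $H_0$ by $L^c\eta^{-2}$, and the second derivatives by $L^c\eta^{-4}$.

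\emph{Separating the nearly singular directions.} Let $J=\partial_z\Phi(\tilde\theta,\tilde z,\tilde Y)$. Since $z^a$ is regular, $H_0(z^a)$ is nonsingular, and we may differentiate \eqref{agree} there. Thus $F'_{M(\tilde\theta)}(z^a)$ differs from $\partial_z\Phi(\tilde\theta,z^a,H_0(z^a)_+)$ by a map of rank at most $\dim\mathbb Y$. The latter derivative differs from $J$ by $\lesssim\eta^{-4}\eta^{-2}\eta^{15}=\eta^9$. Also,
\[
F'_{M^a}(z^a)=F'_{M(\tilde\theta)}(z^a)+(\Pi_I+\mu\Id)P'(z^a).
\]
So $J-F'_{M^a}(z^a)$ is the sum of a map of rank at most $K+K'$ and a map of norm less than $\eta/2$. It follows that $J$ has $j\le K+2K'$ singular values at most $\eta/2$.

Let the columns of $O_1,O_2\in\R^{N\times j}$ be the corresponding left and right singular vectors. Then $J_1=J+O_1O_2^\top$ satisfies $\|J_1^{-1}\|\le2/\eta$.

\emph{Eliminating the other variables.} For $w=(\theta,Y,\xi)$ and $\tilde w=(\tilde\theta,\tilde Y,0)$, put
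\[
\Xi(z,w)=\Phi(\theta,z,Y)+O_1\big(O_2^\top(z-\tilde z)-\xi\big).
\]
Let $w$ lie in the polydisc of radius $\eta^{10}$. Consider the map $z\mapsto z-J_1^{-1}\Xi(z,w)$ on the complex ball $\|z-\tilde z\|\le\eta^6$. Its derivative has norm $\lesssim\eta^{-1}\eta^{-4}\eta^6=\eta$. It moves the center by $\lesssim\eta^{-1}(\eta^{14}+\eta^{-2}\eta^{10})\lesssim\eta^7$. It is therefore a contraction of this ball.

Its unique fixed point $z(w)$ is a uniform limit of holomorphic iterates. Hence it is holomorphic in $w$, and real for real $w$. Define
\[
x(w)=\hat P(z(w),Y),\qquad H(w)=H_0(z(w)),\qquad\psi(w)=O_2^\top(z(w)-\tilde z)-\xi .
\]
Then $\Phi(\theta,z(w),Y)=-O_1\psi(w)$, and \eqref{agree} gives \eqref{resid}. This is a chart of order at most $K+3K'\le4K'$.

Finally, let $(\theta,z)\in\G$ be within $\eta^{14}$ of $(\tilde\theta,\tilde z)$. Take $w=(\theta,H_0(z)_+,O_2^\top(z-\tilde z))$. Then $\|w-\tilde w\|\lesssim\eta^{12}$ and $\Xi(z,w)=0$. By uniqueness $z=z(w)$, and $w$ solves \eqref{reduced}. \qed

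\section{Proof of Theorem~\ref{thm:smm}}\label{app:smm}

In this appendix $\lesssim$ hides factors $Q^{O(1)}$. Put $d=pq$ and $r_0=1+\sqrt{4nd/\delta}$. Let $g_0$ be an additional standard Gaussian variable, drawn by the algorithm. By Markov's inequality, the event
\[
\mathcal B=\{\max_i\|A_i\|\le r_0,\ |g_0|\le r_0\}
\]
has probability at least $1-\delta/2$.

\emph{Bounds on the solutions.} Assume $\mathcal B$. Comparison with $(W,b)=(0,0)$ gives $\|W\|\le\sqrt{2\Gamma n}$. Also $|b|\le1+r_0\|W\|$, since otherwise moving $b$ toward zero lowers the objective. Two samples with opposite labels satisfy $v_i+v_j\ge2-2r_0\|W\|$. Thus \eqref{kkt} gives
\begin{equation}\label{mass}
e_n^\top\alpha=\langle\A^*\alpha,W\rangle+\alpha^\top v\ge\|W\|^2+C\max\{2-2r_0\|W\|,0\}\ge\min\Big\{\frac1{4r_0^2},\frac1\Gamma\Big\}.
\end{equation}

\emph{A family with six parameters.} Let $E$ be one of the $2d$ signed coordinate matrices. Decompose the observed data as
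\[
A_i=A_i^\circ+\beta_iE+\bar A,\qquad\beta_i=\langle A_i,E\rangle,\qquad\bar A=\frac1n\sum_i(A_i-\beta_iE).
\]
The three parts are orthogonal projections of an isotropic Gaussian array, so they are independent. The vector $\beta$ has covariance $\sigma^2\Id$. The matrix $\bar A$ has covariance $(\sigma^2/n)\Id$ on $E^\perp$. Let $\A^\circ$ be the operator formed from the $A_i^\circ$.

For $x=(V,a)\in\R^{p\times q}\times\R^n$, let $f(x)$ be $\|V\|_*$ plus the indicator of $a\in[-1,1]^n$. Consider
\begin{equation}\label{ext}
\begin{pmatrix}\kappa\A^{\circ*}e_n+t_1\bar A+(t_2+g_0)E\\ (\nu_{y_i}-\kappa\beta_i)_{i=1}^n\end{pmatrix}
\in\begin{pmatrix}\rho\,\Id&-\kappa\A^{\circ*}\\ \kappa\A^\circ&0\end{pmatrix}\begin{pmatrix}V\\ a\end{pmatrix}+\partial f(V,a).
\end{equation}
The data are affine in $\theta=(\kappa,\rho,t_1,t_2,\nu_+,\nu_-)$, and the matrix is monotone for $\rho\ge0$. Conditional on $\A^\circ$, the right-hand side has the form required in \eqref{incl}. The singular values of $B(\theta)$ are $t_1\sigma/\sqrt n$, $1$ and $\kappa\sigma$.

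Take a point of $\mathcal S$, and choose $E$ so that $\langle E,W\rangle=\max_{j,l}|W_{jl}|$. Define $\rho>0$, $V$, $a$ and $\kappa$ by
\begin{equation}\label{scale}
W=\tau\rho V,\qquad\langle E,V\rangle=1,\qquad\alpha=\tfrac C2(e_n+a),\qquad2\tau\kappa=C .
\end{equation}
Then $\|V\|\le\sqrt d$. Put $r_1=r_0(\sqrt d+2)+1$, and let $\omega_\pm$ be the projection of $(1\mp b)/(\tau\rho)$ onto $[-r_1,r_1]$. Equivalently,
\begin{equation}\label{clip}
1\mp b-\tau\rho\,\omega_\pm\in N_{[-r_1,r_1]}(\omega_\pm).
\end{equation}
Since $|\langle A_i,V\rangle|<r_1$, the number $\omega_{y_i}-\langle A_i,V\rangle$ has the same sign as $v_i$, including the case $v_i=0$. Finally, set
\begin{equation}\label{link}
\tau t_1=e_n^\top\alpha,\qquad\tau(t_2+g_0)=\beta^\top\alpha,\qquad\nu_\pm=\kappa(\omega_\pm-\langle\bar A,V\rangle).
\end{equation}

With these choices, the first row of \eqref{ext} is the first condition of \eqref{kkt} divided by $\tau$. The second row says that $\kappa(\omega_{y_i}-\langle A_i,V\rangle)\in N_{[-1,1]}(a_i)$, which is the second condition of \eqref{kkt}.

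On $\mathcal B$, all six parameters and the associated vector $z$ are bounded by $Q^{O(1)}$. Moreover $\rho\ge0$, $\kappa\ge1/(2\Gamma^2)$, and $t_1\ge Q^{-O(1)}$ by \eqref{mass}. These bounds specify a deterministic box, which we rescale to $[0,1]^6$.

For each $E$, condition on a value of $\A^\circ$ with $\max_i\|A_i^\circ\|\le2r_0$, as holds on $\mathcal B$. Apply Theorem~\ref{thm:cover} with $k=6$ and failure probability $\delta/(4d)$. The resulting size $L$ is $Q^{O(1)}$. With probability at least $1-\delta$, the event $\mathcal B$ and all $2d$ conclusions hold together. The pattern of $z$ determines the rank of $V$ and which entries of $a$ equal $-1$ or $1$. This proves (i) and (ii).

\emph{Selecting the parameters.} Apply Theorem~\ref{thm:compute} with an accuracy $\varepsilon'$ to be chosen. Write $\hat x=(\hat V,\hat a)$. In each chart, adjoin the variables $C,\tau,b,\omega_+,\omega_-$, restricted to the bounded ranges above. Put $\hat W=\tau\rho\hat V$ and $\hat\alpha=\frac C2(e_n+\hat a)$.

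Impose $w\in\Omega$, $2\tau\kappa=C$, \eqref{clip} and $\|\hat V\|\le\sqrt d+1$ exactly. Impose \eqref{link}, $\langle E,\hat V\rangle=1$ and $y^\top\hat\alpha=0$ with a tolerance $Q^{O(1)}\varepsilon'$. For a suitable such tolerance, every point of $\mathcal S$ has a feasible representative, with the same $b$ and with $\|\hat W-W\|\lesssim\varepsilon'$.

There are $O(1)$ variables. As in Corollary~\ref{cor:bilevel}, we can minimize $\ell(\hat W,b)$ over these sets to accuracy $\varepsilon'$ in time $(Qn'\log(1/\varepsilon'))^{O(1)}$. The value found is at most $\inf_{\mathcal S}\ell+Q^{O(1)}n'\varepsilon'$.

It remains to show that every feasible point is near an exact minimizer. Given such a point, put $(V,a)=P(\hat z(w))$, $W=\tau\rho V$ and $\alpha=\frac C2(e_n+a)$. Theorem~\ref{thm:compute}(ii) and the imposed conditions give $\Lambda\in\partial\|V\|_*\subseteq\partial\|W\|_*$ with
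\[
\|\A^*\alpha-W-\tau\Lambda\|+|y^\top\alpha|\lesssim\varepsilon'.
\]
They also show that $\omega_{y_i}-\langle A_i,V\rangle$ is within $Q^{O(1)}\varepsilon'$ of $N_{[-1,1]}(a_i)$. Now write
\[
v_i=\tau\rho\big(\omega_{y_i}-\langle A_i,V\rangle\big)+\big(1-y_ib-\tau\rho\,\omega_{y_i}\big).
\]
If the last term is positive, then \eqref{clip} gives $\omega_{y_i}=r_1$. In that case $\omega_{y_i}-\langle A_i,V\rangle\ge1$, which forces $a_i=1$. The negative case is symmetric. So the last term always lies in the cone $N_{[-1,1]}(a_i)$, and $v_i$ is within $Q^{O(1)}\varepsilon'$ of this cone. Hence
\[
C\sum_i\max\{v_i,0\}\le\alpha^\top v+Q^{O(1)}\varepsilon' .
\]

Let $\mathcal F$ be the objective of \eqref{smm}, and let $(W^*,b^*)$ minimize it at $(C,\tau)$. Use $\Lambda$ and $\alpha$ to bound $\mathcal F(W^*,b^*)$ from below. This gives
\[
\mathcal F(W^*,b^*)\ge\mathcal F(W,b)+\tfrac12\|W^*-W\|^2-Q^{O(1)}\varepsilon' .
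\]
Thus $\|W-W^*\|\lesssim\sqrt{\varepsilon'}$, and $\mathcal F(W^*,b)-\mathcal F(W^*,b^*)\lesssim\sqrt{\varepsilon'}$. The function $\mathcal F(W^*,\cdot)$ is convex and piecewise linear, with slopes in $C\mathbb Z$. Therefore $b$ is within $Q^{O(1)}\sqrt{\varepsilon'}$ of an optimal intercept. Taking $\varepsilon'=\varepsilon^2(Qn')^{-c}$, for a sufficiently large absolute constant $c$, proves (iii). \qed

\end{document}
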